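# Finite-Context Agents under Adversarial Retrieval: The Exact Threshold for Turing Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM-based agent with a 4-layer Transformer and context length 6 is known to be Turing complete when its environment keeps a tape and retrieves exactly the records it needs. We remove the tape and exact retrieval, and determine how unreliable retrieval may become. The only memory is the agent's append-only history over a finite vocabulary. In each round an adaptive adversary samples one of the $t$ past tokens, and may favor one token over another by a factor $t^{1/\rho(t)}$, where $\rho$ is nondecreasing. We prove that Turing completeness with bounded error is possible **if and only if** $\rho(t)\ge(\ln\ln t)^c$ for some $c>0$ and all large $t$. When it is possible, a fixed 1-layer, single-head Transformer with context length 2 and constant precision suffices. For constant bias we also determine the cost. With constant context, the optimal number of accesses is doubly exponential in the simulated space. With logarithmic context, quadratically many accesses in the simulated time suffice.

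## 1 Introduction

A Transformer with finite context and finite precision is a finite-state device, so an agent built on it owes any further power to its environment. Anonymous (n.d.) shows that an agent with a 4-layer, single-head Transformer and context length 6 is Turing complete. That construction has a rewritable tape and a retriever that always finds the required record. Its embeddings encode time and head position as angles, so longer runs need more precision.

Finite precision and very short contexts have been achieved in other work (Schuurmans, 2023; Schuurmans et al., 2024; Qiao et al., 2026). These constructions still rely on an ordered memory that is read without error. They leave open how much of that reliability is needed.

We answer this for an agent that can only append to its history and receive samples from it. Our contributions are:

1. **Expressiveness under adversarial retrieval**: One fixed agent simulates every Turing machine, with error at most $\varepsilon$ over the whole run, against every retriever of bias up to $t^{1/(\ln\ln t)^c}$. It uses one layer, one head, context length 2 and constant precision. It needs no tape, addresses, deletion or positional encoding.

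2. **A matching impossibility result**: If the bias bound is not eventually of this form, then no finite agent can even look up a bit of its input. Thus some subpolynomial biases already destroy Turing completeness.

3. **Trade-off between context length and accesses**: Under constant bias, $2^{2^{O(S)}}$ accesses suffice to simulate space $S$, and this is optimal for constant context. With context length $O(\log T)$, time $T$ can be simulated with $O(T^2)$ expected accesses.

## 2 Related Works

**Expressiveness of Transformers and Agents** Pérez et al. (2021), Merrill and Sabharwal (2023) and Li and Wang (2025) simulate Turing machines with a growing context. Li et al. (2026) remove positional encodings by using exact counts in a sliding window. Among systems with external memory, Schuurmans (2023) uses a read-write store and Schuurmans et al. (2024) use a queue. Chen and Liu (2026) use addressed blocks, and Qiao et al. (2026) use finite-precision Transformers with exact tools that read and rewrite memory. Cui et al. (2026) show that the context manager governs the power of a fixed Transformer. Zhao et al. (2026) study the costs of memory interfaces and of faulty model calls. None of these universality results lets an adversary influence what is retrieved.

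**Computing by Random Sampling** The closest models lie outside language modeling. Urn automata (Angluin et al., 2003) sample uniformly from a multiset and may remove tokens. Stochastic reaction networks, which consume molecules, are universal with small total error (Soloveichik et al., 2008). Soloveichik (2009) studies their robustness to bounded rate perturbations. Our memory allows no removal, and our perturbations are unbounded. The adversary resembles the sources of Santha and Vazirani (1986).

Several ingredients are borrowed. Comparing numbers by racing rare events goes back to Freivalds (1981), and storing counters in clock differences to Alur and Dill (1994). Our lower bounds use approximate counters (Morris, 1978), Doob's transform, and a finite abstraction of a perturbed system in the spirit of Asarin and Bouajjani (2001).

## 3 Motivation from Imperfect Retrieval

The experiments of Anonymous (n.d.) show how much performance depends on what is retrieved. On HotpotQA, Llama-3-8B-Instruct scores 33.32 F1 with 10 retrieved passages and 7.26 with 100. We report no new experiments.

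To model an imperfect retriever, give each stored token a similarity score in $[-1,1]$ and sample by softmax at temperature $\tau$. Any two tokens then have probabilities within a factor $e^{2/\tau}$. Conversely, every distribution with this property arises from some scores. A guarantee based only on this ratio therefore holds for every embedding, including a useless or malicious one.

## 4 Preliminary

### 4.1 Workflow of Agent

An *agent* consists of a finite vocabulary $\mathcal V$ and a map $f:\mathcal V\times\mathcal V\to\mathcal V$. Designated tokens request input, print a symbol, or halt with a verdict. The *history* $x_1,\dots,x_t$ begins with a nonempty prompt that does not depend on the input. Each round has five stages.

1. **Perception**: If $x_t$ is a request, the observation $o$ is the next input symbol, or an end marker. Otherwise the retriever draws $i\le t$, and $o=x_i$.
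2. **Inference**: The agent computes $x_{t+1}=f(o,x_t)$.
3. **Action**: It prints or halts if $x_{t+1}$ says so.
4. **Memory Update**: The token $x_{t+1}$ is appended to the history.
5. **Iteration**: The next round begins.

Each input symbol is delivered once, and a request after the end marker blocks forever.

**Retriever.** A retriever is any randomized strategy. It may know the agent, the input and the whole past, and it may keep private state. It has *bias $B$* if, conditionally on everything so far, its probabilities satisfy
$$p_i\le B(t)\,p_j\qquad\text{for all } i,j\le t .$$
In particular, $1/(tB(t))\le p_i\le B(t)/t$.

**Longer contexts.** Suppose an agent sees its last $l$ tokens and a retrieved chunk of $l$ tokens. It is then an agent in our sense over the vocabulary $\mathcal V^l$, whose elements we call *records*. Our lower bounds therefore cover such agents for every finite $l$.

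### 4.2 Turing Machine

We use deterministic one-tape machines. In the *Turing Task*, the input is a description of a machine $M$ followed by a word $w$. The agent succeeds if it halts exactly when $M$ halts on $w$, and in that case gives the same verdict and prints the final tape.

An agent is *Turing complete under bias $B$* if, for every $\varepsilon>0$, some prompt makes it succeed with probability at least $1-\varepsilon$ for all $M$, all $w$ and all retrievers of bias $B$.

For lower bounds we use the problem Index. Given $y\#i$, with $y\in\{0,1\}^n$ and $i\le n$ in binary, accept if and only if $y_i=1$.

### 4.3 Transformer Architecture

The context is a matrix $H$ whose two rows embed $o$ and $x_t$. A layer first computes
$$H+\operatorname{softmax}(HW_QW_K^\top H^\top)HW_V$$
and then applies a residual ReLU network to each row. The next token is decoded greedily from the last row.

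## 5 The Expressiveness of Agents under Adversarial Retrieval

**Theorem 1.** *Let $\rho:\mathbb N\to[1,\infty)$ be nondecreasing, and let $B(t)=t^{1/\rho(t)}$.*

*(a) Suppose that $\rho(t)\ge(\ln\ln t)^c$ for some $c>0$ and all large $t$. Then some agent, depending only on $c$, is Turing complete under bias $B$. It is computed exactly by a 1-layer, single-head softmax Transformer with ReLU activations, context length 2, no positional encoding, and weights in $\{-1,0,1,2\}$. For fixed $\rho$, its prompt has length polynomial in $1/\varepsilon$.*

*(b) Otherwise, no agent with any prompt decides Index with error at most $1/3$ against all retrievers of bias $B$, and no agent is Turing complete under bias $B$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. Part (a) includes uniform retrieval, which ignores the query altogether. It also includes softmax retrieval with arbitrary scores in $[-1,1]$ at any fixed positive temperature.

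| | Anonymous (n.d.) | Theorem 1(a) |
|---|---|---|
| Layers, context length | 4, 6 | 1, 2 |
| Precision | grows with the run | constant |
| Memory | history, database, rewritable tape | append-only history |
| Retrieval | exact | adversarially biased sample |
| Error | none | $\varepsilon$ |
| Accesses | one per step | see Section 6 |

**Remark 1 (Error is unavoidable).** Under uniform retrieval, the possible next steps depend only on the last token and the set of tokens present. An agent that never errs therefore accepts the language of a nondeterministic finite automaton.

**Remark 2 (Comparison with exact access).** If the environment keeps a tape, let $o$ be the scanned symbol and let $x_t$ name the state, written symbol and move. Lemma 1 then gives an exact simulation with one layer, context length 2 and one round per step. This observation is routine. The substance of Theorem 1 is the condition on the environment.

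### 5.1 Retrieval as a Clock

The agent cannot erase old tokens, but it can outnumber them. Suppose it emits tokens with label $a$ until it retrieves a rare marker. The number $N_a$ of such tokens then satisfies $\ln N_a\approx\ln t$, whatever its earlier value. So the label stores a timestamp on the clock $\ln t$, and a pair of labels stores a real number as a difference of timestamps.

Sampling compares two such differences. Letting the clock run for two intervals in succession adds them. A multiplicative bias $B$ causes only additive noise of order $\ln B$ in these operations.

### 5.2 Overview of the Proof

**Error correction.** A register with value $r$ is stored as a real number near $2rG$, where the unit $G$ is much larger than the noise. The agent repeatedly rewrites all registers in a larger unit. This removes accumulated error and makes the failure probabilities summable.

**Waiting for precision.** Stored numbers are at most $\ln t$ and the noise is about $\ln t/\rho(t)$, so about $\rho(t)$ values can be distinguished. The agent must wait for $\rho$ to grow before it uses larger registers. Registers bounded by $L$ can time $L^d$ rewritings for any fixed $d$, and each rewriting advances $\ln\ln t$ by about a constant. This suffices when $\rho$ grows like a power of $\ln\ln t$.

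**The converse.** At resolution $R$, the process has only $R^{O(1)}$ shapes, up to rescaling $\ln t$. The adversary can force any sufficiently likely transition between shapes. It can therefore cut the loops out of any longer wait, which makes the agent read its input before it has room to store it.

## 6 Trade-Off Between Context Length and Environment Access Frequency

We measure cost by the final length of the history. This equals the number of accesses plus the lengths of the prompt and the input read.

**Theorem 2.** *Consider retrievers of constant bias $K\ge2$.*

*(a) One agent with the architecture of Theorem 1(a) is Turing complete for every $K$. If $M$ halts on $w$ in space $S\ge|w|$, then with probability at least $1-\varepsilon$ the agent succeeds with history length at most $(K/\varepsilon)^{2^{O(S)}}$.*

*(b) Suppose an agent with $D\ge2$ distinct records decides Index on $n$ bits within history length $t$, with probability at least $2/3$, against every retriever of bias 2. The agent and prompt may depend on $n$. Then*
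$$\log_2\log_2t\ \ge\ 0.03\,n/D-O(\log D).$$

*(c) Given $M$, $K$ and $T$, some agent with records of $O(\log(KT))$ bits simulates all halting runs of at most $T$ steps on inputs of length at most $T$. It never errs, and its expected history length is $O(KT^2)$.*

The constants in (a) and (c) depend on $M$. The proof is in Appendix D.

Index needs only linear space, so (b) shows that (a) is optimal up to the constant in the top exponent. With context length $2l$ we have $D\le|\mathcal V|^l$. Hence, for fixed $0<\delta<1$, Index needs $2^{2^{\Omega(n^\delta)}}$ accesses whenever $l\le(1-\delta)\log_{|\mathcal V|}n$. By (c), polynomially many suffice for some $l=O(\log n)$.

## 7 Conclusion

A finite-context agent needs neither a tape nor accurate retrieval to be Turing complete. Its own history suffices exactly when the retrieval bias is eventually at most $t^{1/(\ln\ln t)^c}$ for some $c>0$. A longer finite context does not move this threshold, but it can greatly reduce the number of accesses.

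## Limitations

The results concern expressiveness and say nothing about learning. Inference and input delivery are assumed exact. The constants are large, and the agent of Theorem 1(a) may take time triply exponential in the simulated space. Our lower bounds concern the worst retriever, so a particular retriever may allow faster simulation.

## References

R. Alur and D. Dill. 1994. A theory of timed automata. *Theoretical Computer Science*, 126.

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. 2002. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49.

D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, and R. Peralta. 2003. Urn automata. Yale Technical Report 1280.

Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

E. Asarin and A. Bouajjani. 2001. Perturbed Turing machines and hybrid systems. *LICS*.

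C. Baier and J.-P. Katoen. 2008. *Principles of Model Checking*. MIT Press.

L. Chen and Q. Liu. 2026. Neural paging: Learning context management policies for Turing-complete agents. arXiv:2603.02228.

G. Cui, Z. Wei, and K. He. 2026. Position: The Turing-completeness of autoregressive Transformers relies heavily on context management. arXiv:2605.19514.

P. Fischer, A. Meyer, and A. Rosenberg. 1968. Counter machines and counter languages. *Mathematical Systems Theory*, 2.

M. Freidlin and A. Wentzell. 1984. *Random Perturbations of Dynamical Systems*. Springer.

R. Freivalds. 1981. Probabilistic two-way machines. *MFCS*.

Q. Li, X. Mao, and S.-H. Teng. 2026. Rethinking the role of positional encoding: Sliding-window Transformers without PE remain Turing complete. arXiv:2606.01532.

Q. Li and Y. Wang. 2025. Constant bit-size Transformers are Turing complete. *NeurIPS*.

W. Merrill and A. Sabharwal. 2023. The expressive power of Transformers with chain of thought. arXiv:2310.07923.

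R. Morris. 1978. Counting large numbers of events in small registers. *Communications of the ACM*, 21.

J. Pérez, P. Barceló, and J. Marinkovic. 2021. Attention is Turing-complete. *JMLR*, 22.

Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. 2026. On the Turing completeness of Transformers and agents. arXiv:2609.20335.

M. Santha and U. Vazirani. 1986. Generating quasi-random sequences from semi-random sources. *JCSS*, 33.

D. Schuurmans. 2023. Memory augmented large language models are computationally universal. arXiv:2301.04589.

D. Schuurmans, H. Dai, and F. Zanini. 2024. Autoregressive large language models are computationally universal. arXiv:2410.03170.

D. Soloveichik. 2009. Robust stochastic chemical reaction networks and bounded tau-leaping. *Journal of Computational Biology*, 16.

D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. 2008. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7.

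Z. Zhao, X. Guo, J. Zhang, Y. Zhang, and Y. Chen. 2026. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488.

## A Technical Lemmas

The tools in this appendix are standard.

**Lemma 1.** *Every map $f:\mathcal V^2\to\mathcal V$ is computed by a Transformer of the form in Theorem 1(a).*

*Proof.* Embed $v$ as $(e_v,0,0)\in\mathbb R^{3|\mathcal V|}$. Take $W_Q=W_K=0$, so both attention weights are $1/2$. Let $W_V$ write twice the first block into the second. The last row becomes $(\alpha,\beta,0)=(e_x,e_o+e_x,0)$.

For each pair $(o',x')$, the unit $\operatorname{ReLU}(\alpha_{x'}+\beta_{o'}-\alpha_{o'}-1)$ is the indicator of $(o,x)=(o',x')$. Let it write $e_{f(o',x')}$ into the third block, and decode from that block. All intermediate values are bounded multiples of $1/2$. ∎

**Lemma 2.** *Consider a finite Markov chain with at most $d$ transient states that reaches an absorbing exit almost surely from every state. Parallel edges are allowed, and the edges leaving a state have probabilities proportional to given weights. Fix a start state and an exit, reached with probability $P$.*

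*(i) Suppose that each weight is within a factor 2 of a fixed real power of a parameter $m\ge1$. Then $P$ is within a factor $C_1$ of $m^{-\kappa}$. Here $\kappa\in[0,\infty]$ is independent of $m$, the value $\kappa=\infty$ means $P=0$, and $C_1$ depends only on the number of edges.*

*(ii) Suppose that an adaptive process has conditional edge probabilities within a factor $\Theta$ of the chain's. Then it reaches the exit with probability at most $\Theta^{2d}P$.*

*Proof.* A *forest* chooses one outgoing edge at each transient state and has no cycle. Its weight is the product of its edge weights. By the forest formula (Freidlin and Wentzell, 1984, Chapter 6, §3), $P$ is the total weight of the forests leading from the start to the exit, divided by the total weight of all forests. Replacing each sum by its largest term gives (i).

For (ii), the permitted distributions at each state form a polytope. Its vertices are the actions of a finite Markov decision process. The maximal probability of reaching a state in such a process is attained by a stationary policy (Baier and Katoen, 2008, §10.6). Take the edge probabilities as weights. A stationary policy changes each forest weight by a factor between $\Theta^{-d}$ and $\Theta^d$. ∎

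**Lemma 3.** *Let a retriever act for a bounded number of rounds with bias at most a number $B$. Let $E$ be an event of probability $p>0$, determined by these rounds and the retriever's coins. For $0<\xi\le1$, some retriever of bias at most $2B/\xi$, with the same possible runs, makes $E$ fail with probability at most $\xi/p$.*

*Proof.* Reweight the runs by $\xi+\mathbf 1_E$ and normalize. The agent is deterministic, so a retriever can realize the new law step by step. Let $\varphi\in[\xi,2]$ be the conditional expectation of $\xi+\mathbf 1_E$ under the old law. The probability of each choice is multiplied by $\varphi(\text{after})/\varphi(\text{before})$. Ratios between choices therefore change by at most $2/\xi$. The complement of $E$ now has probability $\xi(1-p)/(\xi+p)\le\xi/p$. ∎

**Fact 1** (Ambainis et al., 2002). *Alice holds $y\in\{0,1\}^n$ and sends one randomized message to Bob, who holds $i$. If Bob outputs $y_i$ with probability at least $0.65$ for all $y$ and $i$, then the message needs at least $(1-H_2(0.65))n\ge0.06n$ bits, where $H_2$ is binary entropy.*

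## B Proof of Theorem 1(a)

Each token carries a control state and at most one *label*. Any finite-state procedure that inspects retrieved labels and emits labels is thus an agent, and Lemma 1 supplies its Transformer. Emitted tokens are unlabelled unless stated otherwise.

Write $N_a$ for the number of tokens with label $a$, and call $u=\ln t$ the *clock*.

### B.1 Primitive Operations

There is a label $z$ and a fixed finite pool of label pairs. A *variable* $X$ occupies a pair $(x^-,x^+)$ and has the value
$$X=\ln(1+N_{x^+}/N_{x^-})\in[0,u].$$
To *toss* $X$, retrieve until $x^-$ or $x^+$ appears, and call $x^-$ heads. The primitives are:

- **Stamp$(a)$**: Emit label $a$ in every round, up to and including the first round that retrieves $z$.
- **Compare$(X,Y)$**: Toss $X$ and $Y$ alternately until one shows heads, and report that one as smaller.
- **Grow$(F)$**: Toss $F$ until it shows heads, emitting $z$ in the last round of each toss.

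Fix a *noise level* $h\ge10$. A variable $X$ is *ready* if $N_{x^-}\ge e^{3h}$. A call begun at history length $t$ is *faulty* in any of these cases:

- It lasts more than $t$ rounds.
- It is a Stamp that lasts fewer than $te^{-20h}$ rounds.
- It is a Compare that errs although $|X-Y|\ge13h$.
- It is a Grow whose number of tosses lies outside $[e^{3h'},e^{7h'}]$, where $h'=F/5$.

**Lemma 4.** *Suppose that the bias is always at most $e^h$. At the start of a call, suppose that $e^{3h}\le N_z\le e^{8h}$ and that the variables to be tossed are ready. Conditionally on the past:*

1. *A Stamp or Compare is faulty with probability at most $2e^{-11h}$.*
2. *A Stamp advances the clock by at least $e^{-9h}/4$ with probability at least $1/2$.*
3. *A Grow with $h'\ge h$ is faulty with probability at most $3e^{-h}$.*

*Proof.* In every round, some label with at least $e^{3h}$ copies would end the call. This label is $z$ for a Stamp, and otherwise the minus label being tossed. So the call lasts more than $t$ rounds with probability at most
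$$(1-e^{2h}/(2t))^t\le\exp(-e^{2h}/2)\le e^{-11h}.$$
Calls and tosses end almost surely, because the harmonic series diverges.

Each round of a Stamp retrieves $z$ with probability at most $e^{9h}/t$. The Stamp therefore ends within $q$ rounds with probability at most $qe^{9h}/t$. Taking $q=te^{-20h}$ proves claim 1 for Stamps. Taking $q=te^{-9h}/2$ proves claim 2.

Given that a round ends a toss of $X$, the probability of heads lies in $[e^{-X-h},e^{-X+h}]$. The same bounds then hold for the whole toss. If $X\ge Y+13h$, a Compare makes at most $e^{Y+h}$ tosses of $X$ in expectation. It errs with probability at most $e^{Y-X+2h}\le e^{-11h}$.

A Grow makes fewer than $e^{3h'}$ tosses with probability at most $e^{3h'-5h'+h}\le e^{-h}$. By Markov's inequality, it makes more than $e^{7h'}$ with probability at most $e^{5h'+h-7h'}\le e^{-h}$. ∎

### B.2 Addition

Let $W$ be a scratch variable. We define two procedures.

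- **Wait$(Y)$**: Call Stamp$(w^-)$. Then repeat Stamp$(w^+)$ and Compare$(W,Y)$ until $Y$ is reported smaller.
- **$X\leftarrow Y_1+\dots+Y_p$**, for fixed $p\ge0$: Take a pair $(a^-,a^+)$ not currently in use. Call Stamp$(a^-)$, then Wait$(Y_1),\dots,$ Wait$(Y_p)$, then Stamp$(a^+)$. Give this pair the name $X$ and release the old pair of $X$.

The finite control remembers which pair has which name.

**Lemma 5.** *If no call is faulty, the assignment gives $X$ a value within $35(p+1)h$ of $\sum_iY_i$. Until it ends or a faulty call begins, the clock advances by at most $\sum_iY_i+35(p+1)h$.*

*Proof.* A call that is not faulty advances the clock by less than 1. After Stamp$(a)$ begun at clock value $u$, we have
$$u-20h\le\ln N_a\le u+1. \tag{1}$$
The upper bound holds because $N_a$ never exceeds the history length. Suppose $x^-$ and $x^+$ were last stamped starting at $u_1$ and $u_2\ge u_1$. Then (1) gives
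$$|X-(u_2-u_1)|\le20h+2\le21h. \tag{2}$$

In Wait$(Y)$, define the *offset* of an iteration as its starting clock value minus that of Stamp$(w^-)$. The first offset is at most 1, and consecutive offsets differ by at most 2. By (2), the loop continues at offsets at most $Y-34h$ and stops at offsets at least $Y+34h$. So the Wait advances the clock by an amount within $35h$ of $Y$. Sum over the $p$ waits and apply (2) to the new pair. ∎

### B.3 Simulating Register Programs

A *register program* has finitely many registers with values in $\mathbb N$. Its instructions set a register to zero, increment a register, branch on $R_1<R_2$, read, print or halt. A further instruction, *Refresh*, has no effect on the registers. One register $L$ starts at 1 and never decreases. The others start at 0.

*Epoch $s$* is the part of the run after the $(s-1)$-st Refresh, up to and including the next Refresh or the halt. Let $L_s$ be the value of $L$ at its start. The program is *paced* if, for some integer $b\ge1$ and on every input, epoch $s$ has at most $bL_s$ instructions and keeps all registers at most $bL_s$.

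**Proposition 1.** *For each paced program there are an agent and constants $A,k_0$ with the following property. For each integer $k\ge k_0$ there is a prompt of length $k^{O(1)}$. Suppose that, for all $s\ge1$ and all $h\ge200^{s-1}\ln k$,*
$$B(t)\le e^h\quad\text{whenever}\quad\ln t\le2AL_s^3h. \tag{3}$$
*Then, with this prompt and with probability at least $1-8/k$, the agent follows the entire run of the program, and each epoch $s$ ends with $\ln t\le2^{O(s)}\ln k$.*

*Proof.* Put $\Lambda=250b$.

**The agent.** It keeps variables $F$ and $G$, and one variable for each register. The register value $r$ is represented by a number near $2rG$.

Zeroing is the empty sum, and incrementing is $R\leftarrow R+G+G$. To test $R_1<R_2$, set $Y\leftarrow R_1+G$ and call Compare$(Y,R_2)$. The answer is yes if $Y$ is reported smaller. Reading and printing take $O(1)$ rounds. A scratch register, counted upward from zero, implements "repeat $R$ times".

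Refresh is implemented as follows.

1. Set $F'\leftarrow F+\dots+F$, with $\Lambda$ summands.
2. Set $G'\leftarrow0$, and repeat $L$ times $G'\leftarrow G'+F'$.
3. For each program register $R$, set $R'\leftarrow0$, and repeat $R$ times $R'\leftarrow R'+G'+G'$.
4. Call Grow$(F)$, and let the primed variables take over the unprimed names.

**The invariant.** Epoch $s$ has a noise level $h=h_s$. At its start we require:

- (I1) $e^{3h}\le N_z\le e^{8h}$, and $F$, $G$ and the register variables are ready.
- (I2) $4\Lambda h\le F\le6\Lambda h$ and $3\Lambda L_sh\le G\le7\Lambda L_sh$.
- (I3) The variable of a register with value $r$ is within $140bL_sh$ of $2rG$.
- (I4) $u\le AL_s^3h$.

Let $h_1=\ln k$. The prompt contains $k^3$ copies of $z$ and of each minus label. It contains $k^3(k^{5\Lambda}-1)$ copies of the plus label of each of $F$ and $G$, and $k^3(k^{10\Lambda}-1)$ copies of the plus label of $L$. It ends with the initial control state. The invariant holds if $A\ge10\Lambda+4$ and $k$ is large.

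Define $h_{s+1}=h'=F/5$, using the value of $F$ in epoch $s$. By (I2),
$$200b\,h\le h'\le300b\,h. \tag{4}$$

**An epoch without faults.** Since $u\ge F=5h'$, inequality (1) shows that every newly stamped label has at least $e^{5h'-20h}\ge e^{3h'}$ copies. So every tossed variable is ready, and the primed variables are ready for the next epoch.

By Lemma 5, each instruction adds at most $140h$ to the error of a register. All errors in the unit $G$, including that of the scratch register, therefore stay at most $280bL_sh$. In any test, the two compared values are in the correct order, with a gap of at least
$$G-560bL_sh-105h\ \ge\ 190bL_sh-105h\ \ge\ 13h.$$
Hence all tests are answered correctly.

Lemma 5 and (4) now give
$$|F'-5\Lambda h'|\le70\Lambda h\le\Lambda h',$$
$$|G'-L_{s+1}F'|\le140L_{s+1}h\le\Lambda L_{s+1}h',$$
$$|R'-2rG'|\le280bL_sh\le140bL_{s+1}h'.$$
After Grow, we have $e^{3h'}\le N_z\le e^{7h'}+e^{8h}\le e^{8h'}$. This restores (I1)–(I3).

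The epoch makes $O(L_s)$ assignments, tests and other steps. Each assignment has $O(1)$ summands, each of size $O(L_s^2h)$. These constants depend only on the program. By Lemma 5 we can fix $A$ so that the epoch advances the clock by at most $AL_s^3h$.

Thus, until the epoch ends or its first faulty call begins, the clock is at most
$$U=2AL_s^3h.$$
In particular, an epoch without faults ends. Since $U\le AL_{s+1}^3h'$, (I4) is restored as well.

**The probability of a fault.** Condition on the past at the start of the epoch. Replace the retriever by one that becomes uniform once $u>U$. This does not change the probability of an epoch without faults. By (3), the new retriever always has bias at most $e^h$. Lemma 4 therefore applies to every call up to and including the first faulty one.

Let $Z$ count the Stamps among these calls. All of them begin at $u\le U$, so at most $4Ue^{9h}+1$ of them advance the clock by $e^{-9h}/4$ or more. Each does so with conditional probability at least $1/2$. Hence $\mathbb EZ\le10Ue^{9h}$.

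Every Compare directly follows a Stamp, and there is at most one Grow. So a fault occurs with probability at most
$$4e^{-11h}\,\mathbb EZ+3e^{-h}\le40Ue^{-2h}+3e^{-h}\le4e^{-h}.$$
For the last step, (4) gives $L_s\le b^{s-1}\le h$, so $40U\le80Ah^4\le e^h$ once $k_0$ is large.

Since $h_s\ge s\ln k$, the total failure probability is at most $4\sum_{s\ge1}k^{-s}\le8/k$. The bound on $\ln t$ follows from $u\le U$ and (4). ∎

### B.4 Completing the Proof

Some fixed register program $\Pi$, without Refresh, performs the Turing Task. It uses $2^{O(S)}$ instructions when $M$ halts in space $S\ge|w|$. This is the standard counter simulation of a universal machine, which stores the two halves of the tape as integers (Fischer et al., 1968). A counter with decrements is represented as the difference of two increasing registers.

For a fixed integer $d\ge0$, let $\Pi_d$ repeat the following phase:

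1. Execute Refresh $L^d$ times, using $d$ nested loops.
2. Execute the next $L$ instructions of $\Pi$.
3. Double $L$.

By the end of a phase, $\Pi$ has executed $O(L)$ instructions in total, so all registers are $O(L)$. Steps 2 and 3 take $O(L)$ instructions. Hence $\Pi_d$ is paced. If $L_s>1$, the preceding phase has already executed $(L_s/2)^d$ Refreshes. For $d\ge1$ this gives $L_s\le2s^{1/d}$.

Take $d=\lceil6/c\rceil$, so that $L_s^3\le8s^{c/2}$. We verify (3) for large $k$. If $\ln t\le h$, then $B(t)\le t\le e^h$. Otherwise $t\ge k$ and $\ln\ln t\ge\ln h\ge s-1+\ln\ln k$. Therefore
$$\rho(t)\ge s^{c/2}(\ln\ln k)^{c/2}\ge2AL_s^3,$$
provided that $(\ln\ln k)^{c/2}\ge16A$. It follows that $\ln B(t)=\ln t/\rho(t)\le h$ whenever $\ln t\le2AL_s^3h$.

Apply Proposition 1 with $k$ equal to the larger of $\lceil8/\varepsilon\rceil$ and a constant depending on $\rho$. Lemma 1 supplies the Transformer. ∎

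## C Proof of Theorem 1(b)

We derive the result from the following proposition. It remains true when a fixed machine description precedes the input, because its proof uses only that the input has at most $3n$ symbols.

**Proposition 2.** *For every agent and prompt there is a constant $C$ such that the following holds for all $R\ge2$ and all large $n$. Suppose the agent decides Index on $n$ bits, with error at most $1/3$, against every retriever that has bias at most $t^{1/R}$ and is uniform once $\ln\ln t>nR^C$. Then Index has a one-way protocol with success probability $0.65$ and at most $R^C\log_2n$ bits.*

*Proof of Theorem 1(b).* Suppose some agent decides Index under bias $B$, and let $C$ be its constant. The condition in (a) fails, so there are arbitrarily large $t_*$ with
$$R:=\max\{2,\rho(t_*)\}\le(\ln\ln t_*)^{1/(4C)}.$$
Put $n=\lfloor(\ln\ln t_*)^{1/2}\rfloor$. Then $nR^C\le\ln\ln t_*$. Since $\rho$ is nondecreasing, $t^{1/R}\le B(t)$ for all $t\le t_*$. Proposition 2 gives a protocol with $O(\sqrt n\log n)$ bits, contradicting Fact 1. A Turing complete agent would decide Index after a fixed machine description, so no such agent exists. ∎

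It remains to prove Proposition 2. All constants below depend only on the agent and prompt. Here $N_v$ denotes the number of copies of token $v$ in the history.

### C.1 Levels and Stages

Set
$$d=|\mathcal V|2^{|\mathcal V|},\qquad\lambda=8d+3,\qquad\gamma=\frac1{(6\lambda+6)R},\qquad\theta=1+\gamma .$$
Let $I$ be the least integer with $\theta^{-I}\le\gamma$, so that $I=O(R^2)$. For a large constant $C_0$, put
$$t_0=\lceil n^{C_0/\gamma^2}\rceil,\qquad m_j=t_0^{\theta^j}\quad(j\ge-I).$$

All our retrievers are uniform until the history has length $t_0$. From then on we maintain a *top level* $J$, initially 0, and a *level* $j_v\in[J-I,J]$ for each token $v$. Initially $j_v$ is the largest $j\in[-I,0]$ with $m_j\le N_v$, or $-I$ if there is none.

Whenever $v$ is appended, flip an auxiliary coin with success probability $1/m_{j_v+1}$. On success, increase $j_v$ by one. If now $j_v>J$, increase $J$ by one and raise all levels below $J-I$ to $J-I$. Write $m=m_J$.

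A *stage* ends after the first round in which a coin succeeds, or a request or halting token is appended. At most $k_J=3n+3+|\mathcal V|(J+I)$ stages begin with top level at most $J$.

We have $m_J^\gamma\ge n^{C_0(J+1/\gamma)}$. So for any prescribed constant $\eta>0$, a large enough $C_0$ ensures
$$k_J+1\le m_J^{\gamma/2}\ \text{ for all }J\ge0,\qquad\sum_{J\ge0}k_Jm_J^{-\gamma}\le\eta. \tag{5}$$
It also makes $m^\gamma$ exceed any prescribed constant.

For $a\in\{1,\lambda\}$, call a stage *$a$-regular* if, in terms of the levels at its start:

- (R1) Each $v$ is appended fewer than $m_{j_v+1}m^{a\gamma}$ times in the stage.
- (R2) If a coin for $v$ succeeds, then $v$ was appended at least $m_{j_v+1}m^{-a\gamma}$ times in the stage.

With independent coins, a stage fails to be $a$-regular with conditional probability at most $2|\mathcal V|m^{-a\gamma}$. This follows from Markov's inequality for (R1) and a union bound for (R2).

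**Lemma 6.** *Suppose all earlier stages were $a$-regular and the current stage has not violated (R1). Then $m^{1/2}\le t\le m^2$, and every token $v$ present in the history satisfies*
$$m^{-a\gamma}\le N_v/m_{j_v}\le m^{(a+2)\gamma}.$$

*Proof.* If $j_v=J-I$, then $m_{j_v}\le m^\gamma$ and $N_v\ge1$. Otherwise $j_v$ was set at initialization or by a successful coin. The lower bound then follows from the initialization rule or from (R2), because $m$ never decreases.

Levels never decrease either, so (R1) gives $N_v\le(k_J+1)m_{j_v+1}m^{a\gamma}$. The upper bound follows from (5) and $m_{j_v+1}\le m_{j_v}m^\gamma$. Summing over $v$ gives $t\le m^2$.

Finally, either $J=0$ and $t\ge t_0=m$, or a coin raised some level to $J$ and $t\ge m^{1-a\gamma}\ge m^{1/2}$. ∎

### C.2 The Graph of Shapes

The *shape* at the start of a stage consists of the last token, the set of tokens present, and the gaps $(J-j_v)_v$. It does not include $J$. There are at most $d(I+1)^{|\mathcal V|}=R^{O(1)}$ shapes.

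The *rounded retriever* chooses a present token $v$ with probability proportional to $m_{j_v}$, and returns a uniformly random copy of it. In the setting of Lemma 6, its bias is at most $m^{(2a+2)\gamma}$.

Fix a shape and, if its last token is a request, the symbol to be delivered. Under the rounded retriever, the stage is a Markov chain whose state is the last token and the set of tokens present. It has at most $d$ transient states. An *exit* specifies the final state and the final coin outcome. There are at most $2d$ exits, and each determines the next shape.

Retrieving $v$ and appending $v'$ gives two edges, one for each coin outcome. Their weights are
$$m_{j_v}/m_{j_{v'}+1}\qquad\text{and}\qquad m_{j_v}(1-1/m_{j_{v'}+1}).$$
For a delivered input symbol, replace $m_{j_v}$ by 1. We have $m_j=m^{\theta^{j-J}}$ and $m_{j_{v'}+1}\ge2$. So each weight is within a factor 2 of a power of $m$ whose exponent does not depend on $J$.

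By Lemma 2(i), each exit has probability within a factor $C_1$ of $m^{-\kappa}$, where $\kappa$ does not depend on $J$. Call the exit *likely* if $\kappa\le(\lambda-2)\gamma$.

Form a graph on shapes with one edge for each likely exit, labelled by the delivered symbol if there is one. Define an event $\mathcal A$, determined by the input and the run up to length $t_0$. It holds if either:

- the agent has accepted by then; or
- some path leads from the shape at length $t_0$ to an accepting shape, and its labels spell a prefix of the unread input (end marker included).

### C.3 The Graph Determines the Answer

**Claim 1.** *If the correct answer is yes, then $\Pr[\mathcal A]\ge0.65$.*

*Proof.* Use the uniform retriever forever, with independent coins. Suppose all earlier stages were 1-regular. By Lemma 6, until (R1) is violated, the edge probabilities are within a factor $m^{4\gamma}$ of those of the rounded chain.

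Apply Lemma 2(ii), continuing with the rounded chain after any violation. The stage is 1-regular and takes a given unlikely exit with probability at most
$$m^{8d\gamma}\cdot C_1m^{-(8d+1)\gamma}=C_1m^{-\gamma}.$$
So the stage is irregular or takes an unlikely exit with probability at most $(2|\mathcal V|+2dC_1)m^{-\gamma}$.

By (5) with $\eta$ small, the whole run follows the graph with probability at least $0.99$. The agent accepts with probability at least $2/3$, and these two events together imply $\mathcal A$. ∎

**Claim 2.** *If the correct answer is no, then $\Pr[\mathcal A]\le0.35$.*

*Proof.* We construct a retriever. At length $t_0$ it selects a shortest path of the kind required by $\mathcal A$. If there is none, it stays uniform. A shortest path never repeats a shape at the same input position, so it has at most $nR^{O(1)}$ edges.

The retriever forces this path one stage at a time. Suppose the earlier stages were $\lambda$-regular and followed the path. Consider the rounded retriever, stopped when the stage ends or (R1) is violated. It acts for a bounded number of rounds. Let $E$ be the event that the stage is $\lambda$-regular and takes the desired exit. Then
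$$\Pr[E]\ge C_1^{-1}m^{-(\lambda-2)\gamma}-2|\mathcal V|m^{-\lambda\gamma}\ge m^{-(\lambda-1)\gamma}.$$

Apply Lemma 3 with $\xi=m^{-\lambda\gamma}$, treating the auxiliary coins as the retriever's own. Now $E$ fails with probability at most $m^{-\gamma}$. By Lemma 6, the bias is at most
$$2m^{(3\lambda+2)\gamma}\le m^{(3\lambda+3)\gamma}\le t^{(6\lambda+6)\gamma}=t^{1/R}.$$
If $E$ fails, the retriever becomes uniform forever.

Each stage raises $J$ by at most one. While the retriever is forcing the path, we therefore have
$$\ln\ln t\le\ln2+\ln\ln t_0+J\gamma\le nR^C$$
for a suitable constant $C$. So this retriever is among those in Proposition 2.

By (5), it makes the agent accept with probability at least $0.99\Pr[\mathcal A]$. This probability is at most $1/3$, which proves the claim. ∎

### C.4 The Protocol

Alice holds the input up to and including $y\#$. She simulates the agent under uniform retrieval until it halts, requests one of Bob's symbols, or reaches length $t_0$.

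In the first two cases she sends the last token and all counts. This takes $O(\log t_0)=O(R^2\log n)$ bits. These data determine the law of the rest of the run, so Bob can continue to length $t_0$ and evaluate $\mathcal A$.

In the third case she sends the set of shapes reachable by paths that read exactly her remaining symbols. She also says whether an accepting shape is reachable on a prefix of those symbols. This takes $R^{O(1)}$ bits, and again Bob can evaluate $\mathcal A$.

Bob answers yes exactly when $\mathcal A$ holds. Claims 1 and 2 give success probability at least $0.65$. Enlarging $C$ if necessary proves Proposition 2. ∎

## D Proof of Theorem 2

**(a)** Apply Proposition 1 to $\Pi_0$, with $k=\lceil\max\{k_0,K,8/\varepsilon\}\rceil$. Condition (3) holds because $K\le k\le e^h$. Each phase has one Refresh and doubles $L$, so $2^{O(S)}$ instructions of $\Pi$ take $O(S)$ epochs. Hence $\ln t\le2^{O(S)}\ln k$.

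**(b)** Let $r=\lceil20000D(1+\log_2t)\rceil$. For each record $v$, keep an estimate $a_v$, initially 0. Whenever $v$ is appended, including in the prompt, increase $a_v$ by $\Delta=\max\{1,a_v/r\}$ with probability $1/\Delta$.

Let $a(N)$ be the estimate after $N$ appends. Then $a(N)-N$ is a martingale. Its increments have conditional variance $\Delta-1\le a(N)/r$, so $\operatorname{Var}a(N)\le N^2/(2r)$. Kolmogorov's inequality gives
$$\Pr\Big[\max_{N\le2^{i+1}}|a(N)-N|\ge2^i/10\Big]\le200/r .$$
Take a union bound over all records and all $0\le i\le\log_2t$. With probability at least $0.99$, every estimate stays within 10% of its count up to history length $t$.

The retriever chooses $v$ with probability proportional to $a_v$ and returns a uniformly random copy. It becomes uniform forever if an estimate leaves the 10% range. Its bias is at most $11/9$.

Alice and Bob simulate this process for at most $t$ rounds each, using only the last record and the estimates, and never switching to uniform retrieval. Alice sends this state when the agent halts or first requests one of Bob's symbols. She sends a default message if she runs out of rounds or an estimate exceeds $2t$. The protocol succeeds with probability at least $2/3-0.01>0.65$.

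An estimate takes the values $0,1,\dots,r$ and then $r(1+1/r)^i$. Only $O(r\log t)=O(D\log^2t)$ of these are at most $2t$. The message therefore has $2D\log_2\log_2t+O(D\log D)$ bits, and Fact 1 gives the bound.

**(c)** Store the tape on each side of the head as a linked stack. A cell consists of a fresh identifier, a symbol, and the identifier of the cell below it. Loading the input, running $M$ and printing the tape take at most $T'=O(T)$ pushes and pops, where $T'\ge2$.

Each record holds the control state, the two top identifiers, the next unused identifier, a repetition counter and at most one cell. This takes $O(\log(KT))$ bits. A push emits $\lceil K\rceil T'$ records carrying the new cell. A pop retrieves until it finds the cell with the required identifier. Cells never change, so the simulation never errs.

Consider a pop that starts at history length $t$ and ends at length $Z$. At length $i$ it succeeds with probability at least $T'/i$. Thus $\Pr[Z>i]=O(i^{-T'})$, so $\mathbb EZ$ is finite. Also,
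$$i\Pr[Z=i+1]\ge T'\Pr[Z>i]\qquad(i\ge t).$$
Summing over $i$ gives $\mathbb EZ-1\ge T'(\mathbb EZ-t)$. Hence $\mathbb EZ\le tT'/(T'-1)$.

All pops together therefore multiply the expected length by at most $(T'/(T'-1))^{T'}\le4$. The other rounds contribute $O(KT^2)$ records, which gives the bound. ∎
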